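# Every Mask Has a Sharp Rank Threshold for Nuclear Norm Inpainting of Orthogonally Invariant Random Images

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nuclear norm inpainting when the mask is arbitrary and fixed, and the image is a random m × n matrix of rank r with an orthogonally invariant law, m ≤ n. We prove that every mask, and indeed every linear measurement map, has a critical rank r\*. The probability of exact recovery falls from nearly one to nearly zero within O(1 + √r\*) ranks of r\*, and this width is optimal. For bounded aspect ratio, we show that recovery is stable, with dimension-free constants, at all ranks below r\* − δm. When a fixed mask is magnified, we prove that r\*/m converges, and we characterize the limit by a feasibility problem in free probability. These results are applied to the regularized inpainting model.

**Keywords:** image inpainting; nuclear norm; deterministic mask; phase transition; stability

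## 1. Introduction

Let $\mathbb R^{m\times n}$, $m\le n$, be the space of images. Let the mask $\Omega$ be the set of known pixels, and let $P_\Omega$ set all other pixels to zero. The nuclear norm inpainting model is

$$\min_{u\in\mathcal C}\ \tfrac12\|P_\Omega(u-u^0)\|_F^2+\mu\|u\|_*,\tag{1}$$

where $u^0$ is the data, $\mu>0$ and $\mathcal C$ is closed and convex. Suantai, Kankam and Cholamjiak [1] proposed a projected forward-backward algorithm and used this model to restore painted-over images. Any solver is limited by what the model itself can restore. For an exactly observed image $X$, with no constraint and $\mu\to0$, the model becomes

$$\min\{\|u\|_*:\ u\in X+L\},\qquad L=\ker P_\Omega .\tag{2}$$

The basic question is up to which rank (2) returns $X$ for the mask at hand.

Most answers require random measurements. Candès and Recht [2] proved exact recovery for uniformly random masks, and the optimal order of the sample size was obtained in [3,4]. For Gaussian measurements, Donoho, Gavish and Montanari [5] predicted and tested a sharp phase transition. Amelunxen, Lotz, McCoy and Tropp [6] proved such a transition, using the fact that $L$ is then a uniformly random subspace.

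Text, scratches and holes are not random masks. Bhojanapalli and Jain [7] gave sufficient conditions for masks with a large spectral gap. Chatterjee [8] characterized the mask sequences that permit approximate recovery at bounded rank. Capponi and Stojnic [9] computed the transition for a single missing block. To our knowledge, it was not known whether a general mask has a sharp transition at all.

In this work, the mask is arbitrary and only the image is random, with an orthogonally invariant law as in the experiments of [5]. We prove three results.

1. Every subspace $L$ has a sharp threshold $r^*$, with window $O(1+\sqrt{r^*})$ and absolute constants (Theorem 1).
2. For bounded $n/m$, exact recovery and dimension-free stable recovery have the same threshold up to $o(m)$ (Theorem 2).
3. When a fixed mask is magnified, $r^*/m$ converges (Theorem 3).

Theorem 1 holds for every hereditary property of partial isometries. Its strategy of bounding a discrete derivative by an influence comes from Friedgut and Kalai [10]. A threshold theorem for subspaces over finite fields is due to Rossman [11]. Lemma 7 below is a nuclear norm analogue of the low $M^*$ estimate [12].

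Section 2 collects the tools, and Section 3 contains the theorems and their proofs. Section 4 applies them to inpainting and shows that the window is optimal. Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the operator norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values (padded with zeros), and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

If $X=U\Sigma V^T$ is a compact singular value decomposition, then the partial isometry $J=UV^T$ is the *polar factor* of $X$. Let $J_r$ denote a uniformly distributed $m\times n$ partial isometry of rank $r$. We write $J'\preceq J$ if $J'=PJ$, where $P$ is the orthogonal projector onto a subspace of the range of $J$.

**Definition 1.** A Borel family of partial isometries is *hereditary* if it contains $0$ and is closed downward under $\preceq$. A matrix $X$ is *recoverable* if it is the unique solution of (2).

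Put $H^J=(I-JJ^T)H(I-J^TJ)$. By [13],

$$\partial\|X\|_*=\{J+W:\ W=W^J,\ \|W\|\le1\}=\{Y:\ \|Y\|\le1,\ JJ^TY=J\}.$$

Define the *margin*

$$\gamma(J)=\min\{\langle J,H\rangle+\|H^J\|_*:\ H\in L,\ \|H\|_*=1\}.$$

The expression minimized is the directional derivative of the nuclear norm at $X$. Hence

$$\|X+H\|_*\ge\|X\|_*+\gamma(J)\|H\|_*\qquad(H\in L).\tag{3}$$

Moreover, $X$ solves (2) if and only if $\gamma(J)\ge0$, if and only if $\partial\|X\|_*$ meets $L^\perp$.

**Lemma 1.** *Recoverability depends only on the polar factor and is hereditary. Also, $J'\preceq J$ implies $\gamma(J')\ge\gamma(J)$.*

**Proof.** Let $X,X'$ have polar factors $J\succeq J'$. Then $X=SJ$ and $X'=S'J$, where $S,S'$ are positive semidefinite and supported on the range of $J$, and $S$ is definite there. For small $\varepsilon>0$ this gives $\|X-\varepsilon X'\|_*=\|X\|_*-\varepsilon\|X'\|_*$. Thus $\|X'+H\|_*\le\|X'\|_*$ implies $\|X+\varepsilon H\|_*\le\|X\|_*$, which proves the first claim. The second follows from $\partial\|X\|_*\subset\partial\|X'\|_*$. The sets involved are semialgebraic, hence Borel. □

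The next lemma says that half-spaces minimize Gaussian noise sensitivity.

**Lemma 2** ([14]). *Let $f$ be the indicator of a set of standard Gaussian measure $\Phi(z)$, and let $f_d$ be its Hermite component of degree $d$. For $0<h\le1$,*

$$\sum_d(1-\cos^dh)\|f_d\|_2^2\ge\frac1{2\pi}\int_0^h e^{-z^2/(1+\cos s)}\,ds .$$

**Lemma 3** ([15]). *Martingale differences satisfy $\|\sum_i\Delta_i\|_q^2\le(q-1)\sum_i\|\Delta_i\|_q^2$ for $q\ge2$.*

For a nonempty compact set $\mathcal K$ of matrices, let $\omega(\mathcal K)=\mathbb E\sup_{H\in\mathcal K}\langle G,H\rangle$, where $G$ is standard Gaussian.

**Lemma 4** (Majorizing measure theorem [16]). *There are sets $\mathcal K_j\subset\mathcal K$ with $|\mathcal K_j|\le2^{2^j}$ such that $\sum_{j\ge0}2^{j/2}\operatorname{dist}_F(H,\mathcal K_j)\le C\omega(\mathcal K)$ for every $H\in\mathcal K$.*

We also use three standard Gaussian facts. If $G$ is $\ell\times p$ with independent $N(0,1/\ell)$ entries, then $\|G\|\le2+\sqrt{p/\ell}$ with probability at least $1-e^{-\ell/2}$. For a fixed $B\ne0$, the chi-square bound of [17] gives

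$$\mathbb P\big(\|GB\|_F^2<\tfrac12\|B\|_F^2\big)\le\exp\big(-\ell\|B\|_F^2/(16\|B\|^2)\big).\tag{4}$$

If $\xi$ is a centered isotropic Gaussian vector, $\psi$ is a seminorm and $\Lambda$ is linear, then

$$\mathbb E\psi(\Lambda\xi)\le\|\Lambda\|\,\mathbb E\psi(\xi).\tag{5}$$

Indeed, $\|\Lambda\|\xi$ has the law of $\Lambda\xi$ plus an independent centered vector, so Jensen's inequality applies.

Finally, let $\mathbf g$ be an $M\times N$ matrix of free standard circular elements. Let $\mathcal A$ and $\mathcal M$ be the unital $C^*$-algebra and the tracial von Neumann algebra that its entries generate.

**Lemma 5.**

*(i) ([18]) Let $G_k\in\mathbb R^{Mk\times Nk}$ have independent $N(0,1/k)$ entries. Almost surely, the normalized trace and the norm of every $*$-polynomial in its $k\times k$ blocks converge to those of the same polynomial in the entries of $\mathbf g$.*

*(ii) ([19,20]) There are unital completely positive maps $\Theta_t:\mathcal M\to\mathcal A$, $t>0$, such that $\|\Theta_tx-x\|\to0$ as $t\to0$ for every $x\in\mathcal A$.*

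As usual, (i) extends to matrices of polynomials and to continuous functional calculus. In (ii), $\Theta_t$ is the free Ornstein–Uhlenbeck semigroup, which multiplies the $d$th chaos by $e^{-td}$. Its range lies in $\mathcal A$ because that chaos consists of polynomials satisfying $\|x\|\le(d+1)\|x\|_2$.

## 3. Results

We work under two conditions.

**(A1)** $L$ is a fixed nonzero linear subspace of $\mathbb R^{m\times n}$, $m\le n$.

**(A2)** The image $X$ has rank $r$, and its law is invariant under left and right orthogonal multiplication.

Under (A2), the singular values are arbitrary and the polar factor has the law of $J_r$. An example is $X=AB^T$ with independent standard Gaussian factors. By Lemma 1, the probability of recovery depends only on $L$ and $r$, and is nonincreasing in $r$. Define the *critical rank*

$$r^*=\max\{r:\ \mathbb P(J_r\text{ is recoverable})\ge\tfrac12\}.$$

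**Theorem 1.** *Let $\mathcal S$ be a hereditary family, and put $\pi_r=\mathbb P(J_r\in\mathcal S)$. For $0\le a<b\le m$ and $t=(b-a)/\sqrt b$,*

$$(1-\pi_a)\,\pi_b\le C\exp\big(-ct-c(1-a/m)t^2\big).\tag{6}$$

*In particular, under (A1) and (A2), for every $t>0$:*

*(i) $X$ is recoverable with probability at least $1-Ce^{-ct}$ if $r\le r^*-t\sqrt{r^*}$;*

*(ii) $X$ is recoverable with probability at most $Ce^{-ct}$ if $r\ge r^*+1+t\sqrt r$.*

We first prove the corresponding statement for subspaces.

**Lemma 6.** *Let $\mathcal F$ be a Borel family of subspaces of $\mathbb R^m$ that is closed under taking subspaces. Let $p_r$ be the probability that a uniform $r$-dimensional subspace belongs to $\mathcal F$. For $0\le a<b\le m$,*

$$\min\{1-p_a,\ p_b\}\le\exp\Big(-\frac{c(b-a)^2}{\min\{b,\ m-a\}}\Big).$$

**Proof.** Let $G\in\mathbb R^{m\times r}$ be standard Gaussian, and let $f(G)$ indicate that its column span lies in $\mathcal F$. For a unit vector $v\in\mathbb R^r$, put $f^v=\mathbb E[f\mid G(I-vv^T)]$. This function vanishes unless the span of $G(I-vv^T)$ lies in $\mathcal F$, an event of probability $p_{r-1}$. Therefore

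$$p_{r-1}-p_r\ge\mathbb E[f^v(1-f^v)]=\|f-f^v\|_2^2.\tag{7}$$

Identify $f_d$ with a symmetric tensor in $(\mathbb R^m\otimes\mathbb R^r)^{\otimes d}$. Let $N_v=\sum_{\alpha=1}^d(vv^T)^{(\alpha)}$, where the superscript specifies the copy of $\mathbb R^r$ acted on. The map $f\mapsto f^v$ acts on $f_d$ as the orthogonal projector onto $\ker N_v$.

We now average over a uniform $v$. We have $\mathbb EN_v=(d/r)I$ and

$$\mathbb E[vv^T\otimes vv^T]=\frac{I+\mathsf S+\mathsf C}{r(r+2)},$$

where $\mathsf S$ swaps the two factors and $\mathsf C=\sum_{i,j}e_ie_j^T\otimes e_ie_j^T$. The matrices $A_{ij}=e_ie_j^T-e_je_i^T$ are skew, so

$$0\le-\sum_{i<j}\Big(\sum_\alpha A_{ij}^{(\alpha)}\Big)^2=d(r-1)I+\sum_{\alpha\ne\alpha'}(\mathsf S-\mathsf C)^{(\alpha,\alpha')}.$$

Together with $\mathsf S\le I$, this gives $\mathbb EN_v^2\le(2d/r+3d^2/r^2)I$. Apply $\mathbf 1_{N_v>0}\ge2\lambda N_v-\lambda^2N_v^2$ with $\lambda=r/(2r+3d)$. Then (7) yields

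$$p_{r-1}-p_r\ge\sum_d\frac d{2r+3d}\|f_d\|_2^2\ge\frac15\sum_d\min\{1,d/r\}\|f_d\|_2^2 .$$

Write $p_r=\Phi(z_r)$. When $z_r$ is finite, put $h=1/\max\{\sqrt r,|z_r|\}$. Then $1-\cos^dh\le\min\{1,d/r\}$, and $z_r^2/(1+\cos s)\le(z_r^2+1)/2$ for $0\le s\le h$. Lemma 2 gives $p_{r-1}-p_r\ge ch\,\Phi'(z_r)$. Since $\Phi'\le e\,\Phi'(z_r)$ on $[z_r,z_r+h]$, we obtain $z_{r-1}-z_r\ge ch$.

If $z_a>\sqrt b$ or $z_b<-\sqrt b$, then $\min\{1-p_a,p_b\}\le e^{-b/2}$. Otherwise $|z_r|\le\sqrt b$ for $a\le r\le b$, and summation gives $z_a-z_b\ge c(b-a)/\sqrt b$. In both cases the bound holds with denominator $b$. Applying it to $\{E:E^\perp\notin\mathcal F\}$ gives the denominator $m-a$. □

**Proof of Theorem 1.** The bound is trivial if $b-a\le3$. Otherwise replace $b$ by $a+\lfloor(b-a)/2\rfloor$. This does not decrease $\pi_b$, and it reduces $t$ by a factor of at most three. We may therefore assume that $k=m-b\ge2$ and $m-a\le2k$.

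Let $O$ be a uniform partial isometry of rank $m$. Let $\mathcal E=(E_0\subset\dots\subset E_m)$ be an independent uniform flag in $\mathbb R^m$. Then $P_{E_j}O$ has the law of $J_j$. Define

$$T(\mathcal E,O)=\max\big\{a,\ \max\{j\le b:P_{E_j}O\in\mathcal S\}\big\}.$$

We have $\mathbb P(T=b)=\pi_b$ and $\mathbb P(T=a)\ge1-\pi_a$.

For fixed $O$, Lemma 6 applies to $\{E:P_EO\in\mathcal S\}$. Let $\tau(O)$ be the largest conditional median of $T$, and let $v=\min\{b,m-a\}$. Integrating the tail bounds of Lemma 6 gives

$$\|T-\tau(O)\|_q\le C\sqrt{qv}\qquad(q\ge2).\tag{8}$$

It remains to control $\tau(O)$. By the Householder construction [21], $O_0=[I_m\ 0]R_m\cdots R_1$ is uniform for suitable independent orthogonal matrices $R_i$ with $\operatorname{rank}(R_i-I)\le1$. Take $O=\Gamma_1O_0\Gamma_2$ with independent Haar orthogonal matrices $\Gamma_1,\Gamma_2$. Divide the $R_i$ into $K$ consecutive groups of size at most $\lfloor k/2\rfloor$, where

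$$K\le12m/(m-a),\qquad\text{and hence}\qquad Kv\le Cb .$$

Let $O'$ result from resampling one group. Then $\operatorname{rank}(O-O')\le k$, so $\ker(O-O')^T$ has dimension at least $b$. Choose a flag $\mathcal E$ uniformly among those with $E_b$ in this kernel. Then $T(\mathcal E,O)=T(\mathcal E,O')$.

The law of $(\mathcal E,O,O')$ is invariant under $O(m)\times O(n)$. This group acts transitively on pairs consisting of a flag and a rank-$m$ partial isometry. Hence both $(\mathcal E,O)$ and $(\mathcal E,O')$ have the product uniform law, and (8) gives

$$\|\tau(O)-\tau(O')\|_q\le C\sqrt{qv}.$$

Reveal $\Gamma_1,\Gamma_2$ first, and then the $K$ groups in turn. The first step does not change the mean of $\tau(O)$. By the last display and Jensen's inequality, each later martingale difference has $L^q$ norm at most $C\sqrt{qv}$. Using (8) and the better of Lemma 3 and the triangle inequality, we get

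$$\|T-\mathbb E\tau\|_q\le C\sqrt{qb}\,\min\{\sqrt q,\sqrt K\}.$$

One of $a,b$ is at distance at least $(b-a)/2$ from $\mathbb E\tau$. Markov's inequality with $q=c\max\{t,t^2/K\}$ proves (6); the bound is trivial if this $q$ is less than $2$. Statements (i) and (ii) follow from Lemma 1 with $b=r^*$ and $a=r^*+1$, respectively. □

Next, we show that recovery is stable up to the threshold.

**Theorem 2.** *For every $\delta\in(0,1)$ and $\beta\ge1$ there are $\eta\in(0,1)$ and $m_0$ with the following property. Suppose that (A1) holds and $m_0\le m\le n\le\beta m$. Then each of the following holds with probability at least $1-e^{-\eta m}$:*

*(i) $\gamma(J_r)\ge\eta$, if $r\le r^*-\delta m$;*

*(ii) $\gamma(J_r)<-\eta$, if $r\ge r^*+\delta m$.*

The proof needs two lemmas.

**Lemma 7.** *Let $\ell\le p\le\theta\ell$, and let $\mathcal K$ be a nonempty compact set of matrices with $p$ rows. Let $Q$ be a uniform orthogonal projector of rank $\ell$ in $\mathbb R^p$. With probability at least $1-Ce^{-c\ell}$,*

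$$\|H\|_*\le C_\theta\big(\|QH\|_*+\omega(\mathcal K)/\sqrt\ell\big)\qquad\text{for all }H\in\mathcal K,$$

*where $C_\theta$ depends only on $\theta$.*

**Proof.** We may assume $\ell\ge32$. Let $Q$ project onto the row space of an $\ell\times p$ matrix $G$ with independent $N(0,1/\ell)$ entries. We work on the event $\|G\|\le C_0=2+\sqrt\theta$, on which $\|GH\|_*\le C_0\|QH\|_*$. Put $K=\lceil4C_0^2\rceil$ and $e_q(B)=(\sum_{i>q}\sigma_i(B)^2)^{1/2}$. The function $e_q$ is $1$-Lipschitz for the Frobenius norm.

We claim that, for fixed $B$ and $q\ge1$,

$$e_{Kq}(B)\le2e_q(GB)\tag{9}$$

outside a further event of probability $e^{-Kq\ell/16}$. Let $\lambda=\sigma_{Kq}(B)$, which we may assume positive. Let $\tilde B$ result from capping the singular values of $B$ at $\lambda$. Then $\|\tilde B\|_F^2=Kq\lambda^2+e_{Kq}(B)^2$. Also $e_q(G\tilde B)\le e_q(GB)$, because $\tilde B$ is $B$ times a contraction. By (4), outside an event of the stated probability,

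$$\tfrac12\|\tilde B\|_F^2\le\|G\tilde B\|_F^2\le qC_0^2\lambda^2+e_q(GB)^2\le\tfrac14\|\tilde B\|_F^2+e_q(GB)^2 .$$

This proves (9).

Choose $j_0$ with $\ell/64<2^{j_0}\le\ell/32$, and put $\mathcal N_i=\mathcal K_{j_0+i}$, with the sets of Lemma 4. Then $|\mathcal N_i|\le e^{2^i\ell/32}$. By a union bound, with probability at least $1-Ce^{-c\ell}$, inequality (9) holds with $q=2^i$ on every $\mathcal N_i$, and $\|B\|_F\le2\|GB\|_F$ holds on $\mathcal N_0$.

For $H\in\mathcal K$, put $d_i=\operatorname{dist}_F(H,\mathcal N_i)$. It follows that

$$\|H\|_F\le2\|GH\|_F+(1+2C_0)d_0,\qquad e_{K2^i}(H)\le2e_{2^i}(GH)+(1+2C_0)d_i .$$

Grouping singular values dyadically gives

$$\|H\|_*\le\sqrt K\Big(\|H\|_F+\sum_{i\ge0}2^{i/2}e_{K2^i}(H)\Big),\qquad\sum_{i\ge0}2^{i/2}e_{2^i}(B)\le C\|B\|_* .$$

The first bound is Cauchy–Schwarz, and the second follows from $e_{2^i}(B)\le\sum_{j\ge i}2^{j/2}\sigma_{2^j}(B)$. Since $\sum_i2^{i/2}d_i\le C\omega(\mathcal K)/\sqrt\ell$, the lemma follows. □

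**Lemma 8.** *For every $\delta\in(0,1)$ and $\beta\ge1$ there are $\eta\in(0,1)$ and $m_0$ with the following property. Suppose that (A1) holds, $m_0\le m\le n\le\beta m$, $\ell=\lceil\delta m\rceil$ and $3\ell\le s\le m$. Then*

$$\mathbb P(\gamma(J_s)\ge-\eta)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(\gamma(J_{s-3\ell})\ge\eta)\ge\tfrac12 .$$

**Proof.** Constants here depend only on $\delta$ and $\beta$. The number $\eta$ is chosen at the end. Put $\kappa=\delta/4$.

*Step 1: a strict inequality.* We show that, for each $j\le s-2\ell$, the matrix $J=J_j$ satisfies

$$\langle J,H\rangle+(1-\kappa)\|H^J\|_*\ge-\eta\|H\|_*\qquad(H\in L)\tag{10}$$

with probability at least $1-Ce^{-cm}$. Suppose that (10) fails for some $H$. Let $J'=J+J''$, where $J''$ is a uniform rank-$\ell$ partial isometry between the orthogonal complements of the row and column spaces of $J$. Expanding $H^J$ into rank-one terms gives, conditionally on $J$,

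$$\mathbb E\|H^{J'}\|_*\le\sqrt{1-\ell/m}\,\|H^J\|_*\le(1-2\kappa)\|H^J\|_* .$$

By Markov's inequality, $\|H^{J'}\|_*\le(1-\kappa)\|H^J\|_*$ with probability at least $\kappa$. By the symmetry $J''\mapsto-J''$, this occurs together with $\langle J'',H\rangle\le0$ with probability at least $\kappa/2$. In that case $\gamma(J')<-\eta$.

Thus (10) fails with probability at most $(2/\kappa)\,\mathbb P(\gamma(J_{j+\ell})<-\eta)$. This is at most $Ce^{-cm}$, by Theorem 1 applied to the hereditary family $\{\gamma\ge-\eta\}$.

When (10) holds, the minimax theorem provides $W=W^J$ such that

$$\|W\|\le1-\kappa,\qquad|\langle J+W,H\rangle|\le\eta\|H\|_*\quad(H\in L).\tag{11}$$

Let $W(J)$ be the solution of least Frobenius norm. Set $W(J)=0$ when (10) fails.

*Step 2: almost tangent directions have small width.* Let $r=s-2\ell$. Write $J=\Gamma_1\operatorname{diag}(I_r,0)\Gamma_2^T$ with independent Haar orthogonal matrices $\Gamma_1,\Gamma_2$. Define

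$$\mathcal D_\varepsilon(\Gamma)=\{H\in\Gamma_1^TL\Gamma_2:\ \|H\|_*\le1,\ \|H_{22}\|_*\le\varepsilon\},$$

where matrices are split into blocks after the first $r$ rows and columns.

Let $\xi=(\xi_0,\xi_1,\xi_2)$ be independent of $\Gamma$, with independent $N(0,1/m)$ entries. The three matrices have $r$ columns and $r$, $m-r$, $n-r$ rows, respectively. Put

$$Z(\xi)=\begin{pmatrix}\xi_0-\xi_0^T&\xi_2^T\\\xi_1&0\end{pmatrix},\quad S_1=\begin{pmatrix}\xi_0-\xi_0^T&-\xi_1^T\\\xi_1&0\end{pmatrix},\quad S_2=\begin{pmatrix}0&-\xi_2^T\\\xi_2&0\end{pmatrix},$$

and

$$w(\varepsilon)=\mathbb E\sup_{H\in\mathcal D_\varepsilon(\Gamma)}\langle Z(\xi),H\rangle\le\mathbb E\|Z(\xi)\|\le C .$$

Assume $\eta\le\varepsilon\le1$, and put $t=\sqrt\varepsilon$ and $\Gamma_i'=\Gamma_ie^{tS_i}$. The pair $\Gamma'$ is again Haar and independent of $\xi$. Let $J'$ be the corresponding partial isometry. Write $J+W(J)$ in the frame $\Gamma$ as $Y=\operatorname{diag}(I,W_1)$, and $J'+W(J')$ in the frame $\Gamma'$ as $Y'=\operatorname{diag}(I,W_2)$. Direct multiplication gives

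$$S_1Y'-Y'S_2=Z(\xi)-Z(\Lambda\xi),\qquad\Lambda\xi=(0,\ W_2\xi_2,\ W_2^T\xi_1).\tag{12}$$

The linear map $\Lambda$ depends only on $\Gamma'$, and $\|\Lambda\|\le1-\kappa$.

Outside an event of probability $Ce^{-cm}$, we have $\|S_i\|\le C$, and (11) holds for both $J$ and $J'$. Take $H\in\mathcal D_\varepsilon(\Gamma)$ and put $H'=e^{-tS_1}He^{tS_2}$. Then $\|H'-H\|_*\le Ct$, so $H'\in\mathcal D_{Ct}(\Gamma')$. By (11),

$$|\langle Y',H'\rangle|\le\eta,\qquad|\langle Y',H\rangle|\le|\langle Y,H\rangle|+2\|H_{22}\|_*\le\eta+2\varepsilon .$$

On the other hand,

$$\langle Y',H'\rangle=\langle Y',H\rangle+t\langle S_1Y'-Y'S_2,H\rangle+O(t^2).$$

Dividing by $t$ and using (12), we obtain

$$\langle Z(\xi),H\rangle\le\langle Z(\Lambda\xi),H'\rangle+Ct .$$

Take suprema and expectations, and apply (5) conditionally on $\Gamma'$. The exceptional event contributes at most $Ce^{-cm}$, by Cauchy–Schwarz. Hence, for some $C_1\ge1$,

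$$w(\varepsilon)\le(1-\kappa)\,w(C_1\sqrt\varepsilon)+C_1\sqrt\varepsilon+Ce^{-cm}.\tag{13}$$

Given $\alpha\in(0,1)$, put $\varepsilon_0=\kappa\alpha/3$ and $\varepsilon_{i+1}=(\varepsilon_i/C_1)^2$. Iterating (13) gives

$$w(\varepsilon_j)\le C(1-\kappa)^j+\alpha/3+Ce^{-cm}/\kappa,$$

provided that $\eta\le\varepsilon_j$. So there is $\varepsilon\in(0,\alpha)$, depending only on $\alpha,\delta,\beta$, such that $w(\varepsilon)\le\alpha$ whenever $\eta\le\varepsilon$ and $m$ is large.

*Step 3: the full width.* Let $\zeta$ be an independent $m\times n$ matrix with independent $N(0,1/m)$ entries. In $\mathbb E\sup_{\mathcal D_\varepsilon(\Gamma)}\langle\zeta,H\rangle$, the block $\zeta_{22}$ contributes at most $C\varepsilon$. The two off-diagonal blocks together contribute at most $w(\varepsilon)$, by Jensen's inequality.

For the remaining block, let $O\in O(r)$. Replacing $\Gamma_2$ by $\Gamma_2\operatorname{diag}(O,I)$ preserves its law and replaces $H_{11}$ by $H_{11}O$. Taking $\xi_0=\zeta_{11}O$ therefore gives

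$$w(\varepsilon)\ge\mathbb E\sup_{H\in\mathcal D_\varepsilon(\Gamma)}\langle\zeta_{11}-O^T\zeta_{11}^TO^T,\ H_{11}\rangle .$$

The Haar average of $O^T\zeta_{11}^TO^T$ is $\zeta_{11}/r$. Since $r\ge\ell\ge2$, Jensen's inequality shows that this block contributes at most $2w(\varepsilon)$. By Markov's inequality, with probability at least $9/10$,

$$\omega(\mathcal D_\varepsilon(\Gamma))\le C\alpha\sqrt m .\tag{14}$$

*Step 4: lowering the rank.* Let $Q,Q'$ be independent uniform rank-$\ell$ projectors in $\mathbb R^r$. Put $P=\operatorname{diag}(Q,I_{m-r})$ and $P'=\operatorname{diag}(Q',I_{n-r})$. Apply Lemma 7 to the first $r$ rows of the matrices in $\mathcal D_\varepsilon(\Gamma)$. Then apply it, after transposition, to the first $r$ columns of the matrices in $P\mathcal D_\varepsilon(\Gamma)$. Orthogonal projections do not increase $\omega$. So, with probability at least $4/5$ for large $m$,

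$$\|H\|_*\le C(\|PHP'\|_*+\alpha)\qquad(H\in\mathcal D_\varepsilon(\Gamma)).$$

Fix $\alpha<1/(2C)$, with the constant $C$ of this inequality. A matrix $H\in\Gamma_1^TL\Gamma_2$ with $\|H\|_*=1$ and $\|PHP'\|_*\le\varepsilon$ would lie in $\mathcal D_\varepsilon(\Gamma)$ and violate the inequality.

In the original coordinates, the kernels of $P$ and $P'$ are independent uniform subspaces of dimension $r-\ell$. Therefore $J=J_{s-3\ell}$ satisfies

$$\|H^J\|_*\ge\varepsilon\|H\|_*\qquad(H\in L)$$

with probability at least $4/5$. Combining this with (10) gives $\gamma(J)\ge\kappa\varepsilon-\eta$ with probability at least $1/2$. Choose $\eta=\kappa\varepsilon/2$. □

**Proof of Theorem 2.** Use Lemma 8 with $\delta/10$ in place of $\delta$, and take $m$ large.

For (i), note that $\mathbb P(\gamma(J_{r^*})\ge0)\ge1/2$. Hence $\mathbb P(\gamma(J_{r^*-3\ell})\ge\eta)\ge1/2$. Since $r^*-3\ell\ge r+\delta m/2$, inequality (6) for the hereditary family $\{\gamma\ge\eta\}\cup\{0\}$ bounds the failure probability by $Ce^{-c\delta^3m}$ when $r\ge1$. For $r=0$, we have $\gamma(0)=1$.

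For (ii), put $s=r^*+1+3\ell$, so that $s\le r-\delta m/2$. We must have $\mathbb P(\gamma(J_s)\ge-\eta)<1/2$. Otherwise Lemma 8 and (3) would make $J_{r^*+1}$ recoverable with probability at least $1/2$. Now (6) gives $\mathbb P(\gamma(J_r)\ge-\eta)\le Ce^{-c\delta^3m}$.

Decreasing $\eta$ and increasing $m_0$ completes the proof. □

Finally, we determine the threshold at high resolution. Fix an $M\times N$ mask $\Omega$ with $M\le N$ and at least one missing pixel. Let $\Omega_k$ replace each pixel by a $k\times k$ block, and let $r_k^*$ be its critical rank. Let $\nu$ be the limiting law of the $Mk$ singular values of the matrix $G_k$ in Lemma 5. It is given by the Marchenko–Pastur theorem and has no atoms.

For $\lambda>0$, put

$$x_\lambda=\mathbf g\,h_\lambda(\mathbf g^*\mathbf g),\qquad h_\lambda(s)=(1-\lambda/\sqrt s)_+,\qquad h_\lambda(0)=0 .$$

Call $\lambda$ *admissible* if there is $y\in\mathcal M^{M\times N}$ such that

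$$y_{ij}=0\ \text{ for }(i,j)\notin\Omega,\qquad\|y\|\le1,\qquad y|x_\lambda|=x_\lambda,\tag{15}$$

where $|x|=(x^*x)^{1/2}$. All large $\lambda$ are admissible, since then $x_\lambda=0$.

**Theorem 3.** *For every such mask $\Omega$,*

$$\lim_{k\to\infty}\frac{r_k^*}{Mk}=\rho(\Omega):=\sup\{\nu(\lambda,\infty):\ \lambda\text{ is admissible}\}.$$

**Proof.** Put $m=Mk$ and $X_k=G_kh_\lambda(G_k^TG_k)$. Then $\operatorname{rank}(X_k)/m\to\nu(\lambda,\infty)$ almost surely. For each deterministic $r$, the polar factor of the top $r$ singular components of $G_k$ has the law of $J_r$.

*Upper bound.* Suppose that $\nu(\lambda,\infty)<\limsup_k r_k^*/m$. By Lemma 1, $X_k$ is recoverable with probability at least $1/3$ for infinitely many $k$. Hence there is an outcome for which Lemma 5(i) holds and infinitely many $X_k$ are recoverable. For these $k$ there are contractions $Y_k$, supported on $\Omega_k$, with $Y_k|X_k|=X_k$.

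Pass to a tracial ultraproduct of the $k\times k$ matrix algebras along these $k$. The blocks of $G_k$ generate a copy of $\mathcal M$, and $(X_k)$ represents $x_\lambda$. Apply the trace-preserving conditional expectation onto $\mathcal M$ to each block of $(Y_k)$. This map is completely contractive and $\mathcal M$-bimodular, so the result satisfies (15). Thus $\lambda$ is admissible. Since $\nu$ has no atoms, $\limsup_k r_k^*/m\le\rho(\Omega)$.

*Lower bound.* Let $y$ satisfy (15), and let $0<\rho<\nu(\lambda,\infty)$. Choose $\varepsilon>0$ with $\rho<\nu(\lambda+\varepsilon,\infty)$. Apply $\Theta_t$ entrywise, and write $b=|x_\lambda|$. The Cauchy–Schwarz inequality for unital completely positive maps gives

$$\|\Theta_t(yb)-\Theta_t(y)\Theta_t(b)\|\le\|\Theta_t(b^2)-\Theta_t(b)^2\|^{1/2}\longrightarrow0\qquad(t\to0).$$

Therefore $\|\Theta_t(y)b-x_\lambda\|\to0$. The contraction $\Theta_t(y)$ has entries in $\mathcal A$ and vanishes off $\Omega$. So, for any $\alpha>0$, there is a matrix $\tilde y$ of $*$-polynomials that vanishes off $\Omega$ and satisfies $\|\tilde y\|<1$ and $\|\tilde yb-x_\lambda\|<\alpha\varepsilon$.

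Evaluate $\tilde y$ at the blocks of $G_k$ and take real parts. With probability tending to one, this gives a real contraction $Y$, supported on $\Omega_k$, with $\|Y|X_k|-X_k\|\le\alpha\varepsilon$.

Let $s=\lfloor\rho m\rfloor$, and let $J=UV^T$ be the polar factor of the top $s$ components of $G_k$. With probability tending to one, $\sigma_s(X_k)\ge\varepsilon$, and then $\|YV-U\|\le\alpha$. For a unit vector $z$,

$$\|Y^TUz-Vz\|^2\le2-2\langle Uz,YVz\rangle\le2\alpha .$$

Hence $\|Y-J-Y^J\|\le\alpha+\sqrt{2\alpha}$. Since $Y\in L^\perp$, it follows that $\gamma(J)\ge-\alpha-\sqrt{2\alpha}$.

Given $\delta\in(0,1)$, take $\eta$ from Theorem 2 with $\beta=N/M$, and choose $\alpha+\sqrt{2\alpha}\le\eta$. Theorem 2(ii) then forces $s<r_k^*+\delta m$ for large $k$. Letting $\delta\to0$ and taking suprema over $\rho$ and $\lambda$ gives $\liminf_k r_k^*/m\ge\rho(\Omega)$. □

## 4. Applications to Image Inpainting

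We first return to model (1), allowing noise and images that are only approximately of low rank.

**Corollary 1.** *Let $L=\ker P_\Omega$, let the hypotheses of Theorem 2 hold, and let $X$ satisfy (A2). Each of the following holds with probability at least $1-e^{-\eta m}$.*

*(i) If $r\le r^*-\delta m$, then for every image $u^\natural\in\mathcal C$, all data $u^0$ and every $\mu>0$, each minimizer $\hat u$ of (1) satisfies*

$$\eta\|\hat u-u^\natural\|_*\le2\|u^\natural-X\|_*+4\mu m+\|P_\Omega(u^0-u^\natural)\|_F^2/\mu .$$

*(ii) If $r\ge r^*+\delta m$, then whenever $u^0=X\in\operatorname{int}\mathcal C$, the minimizers of (1) stay at a positive distance from $X$, uniformly in $\mu>0$.*

**Proof.** (i) Put $H=\hat u-u^\natural$. Applying (3) to $H-P_\Omega H\in L$ gives

$$\|\hat u\|_*-\|u^\natural\|_*\ge\eta\|H\|_*-2\|u^\natural-X\|_*-2\|P_\Omega H\|_* .$$

Let $a=\|P_\Omega(\hat u-u^0)\|_F$ and $e=\|P_\Omega(u^\natural-u^0)\|_F$. By minimality, the left side is at most $(e^2-a^2)/(2\mu)$. Moreover,

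$$2\|P_\Omega H\|_*\le2\sqrt m\,(a+e)\le4\mu m+(a^2+e^2)/(2\mu).$$

These three inequalities prove (i).

(ii) Since $\gamma<0$, there is $X'\in(X+L)\cap\mathcal C$ with $\|X'\|_*<\|X\|_*$. Every minimizer satisfies $\|\hat u\|_*\le\|X'\|_*$. □

Next, we consider holes of arbitrary shape. Let $D\subset[0,1]^2$ be nonempty, and let $D_t$ consist of the points within distance $t$ of $D$. Thus $D_t$ is the region covered by a brush of radius $t$. At resolution $2^j\times2^j$, declare a pixel missing if its center lies in $D_t$. Denote the critical rank by $r_j^*(t)$.

**Corollary 2.** *For all but countably many $t>0$, the ratio $r_j^*(t)/2^j$ converges as $j\to\infty$.*

**Proof.** Let $\underline\rho(t)$ and $\overline\rho(t)$ be the lower and upper limits. Both are nonincreasing in $t$, since enlarging $L$ cannot increase $r^*$. If $t<t'$, a finite union of dyadic squares lies between $D_t$ and $D_{t'}$. Theorem 3 applied to this union gives $\overline\rho(t')\le\underline\rho(t)$. Hence the two limits agree at every continuity point of $\overline\rho$. □

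Finally, we show that the window in Theorem 1 cannot be narrowed.

**Example 1.** Let $m=n$ be even. Suppose that the missing pixels lie in the first row and occupy a set $K$ of $n/2$ columns. Write $J_r=UV^T$ with independent uniform frames and $1\le r<n/2$. Let $u^T$ be the first row of $U$, let $V_K$ be the rows of $V$ indexed by $K$, and put $B=I-V_K^TV_K$. For $H=e_1h^T$ with $h\in\mathbb R^K$,

$$\langle J_r,H\rangle+\|H^{J_r}\|_*=u^TV_K^Th+\sqrt{1-\|u\|^2}\,\sqrt{h^T(I-V_KV_K^T)h}.$$

Since $V_K^T(I-V_KV_K^T)^{-1}V_K=B^{-1}-I$, recovery is almost surely equivalent to $u^TB^{-1}u<1$. This is the inequality $\beta_1<\beta_2$ between the independent variables

$$\beta_1=\|u\|^2\sim\operatorname{Beta}\Big(\frac r2,\frac{n-r}2\Big),\qquad\beta_2=\frac{\|u\|^2}{u^TB^{-1}u}\sim\operatorname{Beta}\Big(\frac{n/2-r+1}2,\frac n4\Big).$$

The law of $\beta_2$ follows from the triangular decomposition of a matrix beta variable [22, Theorem 3.3.3].

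Take $r=\lfloor(1-1/\sqrt2)n+x\sqrt n\rfloor$. The central limit theorem for beta variables shows that $\sqrt n(\beta_1-\beta_2)$ converges in law to $N(2x,1)$. The probability of recovery therefore tends to $\Phi(-2x)$, and the window has width of order exactly $\sqrt{r^*}$.

## 5. Conclusions

For orthogonally invariant random images, a sharp phase transition in nuclear norm recovery needs no assumption on the measurements. Every mask has a critical rank, and the transition window has the optimal order $\sqrt{r^*}$. For bounded aspect ratio, recovery is stable at any fixed relative distance below the threshold. The normalized threshold converges when the mask is magnified.

The results concern the minimizers of the model, not the iterates of a particular algorithm. They also rely on the image model (A2), and the stability constant is not optimized. Problem (15) characterizes the limiting threshold but does not give it in closed form. It remains to evaluate this limit for specific shapes and to treat image laws with spatial correlations.
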